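# Obvious manipulations, consistency, and the uniform rule with several commodities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one commodity is divided among agents with single-peaked preferences, *efficiency*, the *equal division guarantee*, *consistency*, and *non-obvious manipulability* characterize the uniform rule. We ask when these properties are compatible if there are two or more commodities. Suppose that consumption may be negative, that preferences are smooth and strictly convex with non-degenerate peaks, and that every bundle is an admissible peak. Then they are compatible if and only if all preferences measure distance to the peak by the same quadratic form. In that case they characterize one rule, which extends the uniform rule and is not strategy-proof. With non-negative consumption and weighted Euclidean preferences with arbitrary peaks, they are compatible if and only if there are exactly two commodities and all weight vectors are proportional.

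*JEL classification:* D51, D63, D70.

*Keywords:* obvious manipulations, consistency, uniform rule, several commodities, Euclidean preferences.

## 1 Introduction

Suppose that several divisible commodities must be fully distributed among agents who each have an ideal bundle, or *peak*. The commodities may be kinds of work, whose amounts cannot be negative, or net positions in several assets, which can have either sign. A *rule* chooses one allocation for each such problem.

For one commodity the leading rule is the *uniform rule*, which is efficient and strategy-proof (Sprumont, 1991). It can be applied to each commodity separately. This preserves strategy-proofness (see Morimoto, Serizawa, and Ching, 2013) but loses efficiency. Indeed, with two agents and several commodities, only dictatorial rules have both properties (Amorós, 1998).

This makes it attractive to require only *non-obvious manipulability* (Troyan and Morrill, 2020), which here means that no misreport improves an agent's worst case. Arribillaga and Bonifacio (2024) combine this requirement with *efficiency* and two further properties. The *equal division guarantee* awards equal division to anyone whose peak it is. *Consistency* forbids revising an allocation after some agents depart with their shares. With one commodity, these four properties leave only the uniform rule, so weakening strategy-proofness produces no new rule. We ask whether it does with several commodities, and for which preferences.

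Theorem 1 treats consumption of either sign, on any domain of smooth single-peaked preferences in which every bundle is a peak. A rule with the four properties exists if and only if, after a linear change of coordinates, all preferences are Euclidean. Neither the quadratic shape nor its being common to all agents is assumed. The rule is then unique. It moves agents away from their peaks along the aggregate imbalance, and it uses the uniform rule to decide how far. It is manipulable, so here the weaker incentive requirement is what makes a rule possible.

Theorem 2 treats non-negative consumption and weighted Euclidean preferences. With two commodities a rule exists if and only if all weight vectors are proportional. With three or more there is none, even for ordinary Euclidean preferences.

The closest earlier work concerns the equal-budget Walrasian equilibria with slack of Mas-Colell (1992). For smooth preferences, Dagan (1995) shows that an efficient, consistent, replication-invariant correspondence that makes nobody worse off than equal division selects only such equilibria. Thomson and Zhou (1993) obtain a result of this kind for atomless economies. Thomson (1994) and Dagan (1996) give related characterizations for one commodity. Our Lemma 4 is a version of Dagan's (1995) conclusion. The results for several commodities do not tell us whether *one* equilibrium can be chosen consistently in every economy. That is the question we answer, to our knowledge for the first time. Norde et al. (1996) study the analogous selection problem for Nash equilibria. As in their paper, and in Thomson's "bracing" arguments, we force a choice by embedding a problem in a larger one.

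## 2 Preliminaries

The set of **potential agents** is $\mathbb N$, and $\mathcal N$ is the family of its finite non-empty subsets. There are $\ell$ commodities. The **consumption set** $Z$ is either $\mathbb R^\ell$ or $\mathbb R^\ell_+$. A bundle is **interior** if it lies in the interior of $Z$. We write $x\gg y$ if $x$ exceeds $y$ in every coordinate.

A preference $R$ on $Z$, with strict part $P$, is **smooth single-peaked** if it is represented by a $C^2$, strictly quasi-concave function on $\mathbb R^\ell$ such that:

- its upper contour sets are bounded;
- its gradient $g_R$ vanishes only at its maximizer $p(R)\in Z$, the **peak**;
- its Hessian at the peak, denoted $-H(R)$, is negative definite.

We fix one such function for each preference. Two standard consequences are
$$y\,R\,x \ \text{ and }\ y\ne x\quad\Longrightarrow\quad g_R(x)\cdot(y-x)>0, \tag{1}$$
$$g_R(p(R)-w)=H(R)w+o(|w|). \tag{2}$$

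A **domain** $\mathcal D$ is a set of such preferences. It is **rich** if each bundle in $Z$ is the peak of at least one of them. For a symmetric positive definite matrix $H$, a preference is **$H$-Euclidean** if it is represented by $-\frac12(x-p)\cdot H(x-p)$ for some $p\in Z$. A domain is **Euclidean** if all its members are $H$-Euclidean for one and the same $H$.

An **economy** is a pair $(R,\Omega)\in\mathcal D^N\times Z$ with $N\in\mathcal N$. We write $p_i=p(R_i)$, $g_i=g_{R_i}$, $e=\Omega/|N|$, and $z=\sum_{i\in N}p_i-\Omega$. An **allocation** is a list $x\in Z^N$ with $\sum_i x_i=\Omega$. A **rule** $\varphi$ assigns an allocation to each economy. The first three properties are the following.

**Efficiency:** For each $(R,\Omega)$, no allocation $x$ satisfies $x_i\,R_i\,\varphi_i(R,\Omega)$ for all $i$ with strict preference for some $i$.

**Equal division guarantee:** For each $(R,\Omega)$ and each $i$, if $p_i=e$, then $\varphi_i(R,\Omega)=e$.

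**Consistency:** If $x=\varphi(R,\Omega)$ and $\emptyset\ne N'\subseteq N$, then $\varphi(R_{N'},\sum_{j\in N'}x_j)=x_{N'}$.

For the fourth we follow Arribillaga and Bonifacio (2024). Given $N$ and $i\in N$, the **option set** $O^\varphi(R_i,\Omega)$ consists of the bundles $\varphi_i(R_i,R_{-i},\Omega)$ with $R_{-i}\in\mathcal D^{N\setminus\{i\}}$. A report $R_i'\in\mathcal D$ is a **manipulation** at $(R_i,\Omega)$ if $\varphi_i(R_i',R_{-i},\Omega)\,P_i\,\varphi_i(R_i,R_{-i},\Omega)$ for some $R_{-i}$. It is **obvious** if, in addition, each $x'\in O^\varphi(R_i',\Omega)$ satisfies $x'\,P_i\,x$ for some $x\in O^\varphi(R_i,\Omega)$. A rule without manipulations is **strategy-proof**.

**Non-obvious manipulability:** No agent has an obvious manipulation, whatever her preference, the population, and the endowment.

We call $x$ an **equal-budget allocation** if there are $q\in\mathbb R^\ell$ and $b\in\mathbb R$ such that each $x_i$ is agent $i$'s best bundle in
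$$K=\{y\in Z: q\cdot y\le b\}.$$
Prices may have any sign, and $q=0$ is allowed.

**Remark 1.** An equal-budget allocation is efficient, since $y_i\,R_i\,x_i$ and $y_i\neq x_i$ imply $q\cdot y_i>b\ge q\cdot x_i$. It satisfies $x_i\,R_i\,e$ for all $i$, since $K$ is convex and so contains $e$. Its restriction to a subgroup is an equal-budget allocation of the reduced economy.

The following rule is defined for $Z=\mathbb R^\ell$ and $H$-Euclidean preferences.

**Directional uniform rule, $u^H$:** If $z=0$, each agent receives her peak. Otherwise, let $q=Hz$ and
$$u^H_i(R,\Omega)=p_i-\frac{\max\{q\cdot p_i-\lambda,\,0\}}{q\cdot z}\,z,$$
where $\lambda$ is the unique solution of $\sum_{j\in N}\min\{q\cdot p_j,\lambda\}=q\cdot\Omega$.

Agent $i$'s bundle is worth $\min\{q\cdot p_i,\lambda\}$ at prices $q$. For $\ell=1$ this is the formula of the uniform rule.

## 3 Characterization

**Theorem 1.** *Let $Z=\mathbb R^\ell$ with $\ell\ge2$, and let $\mathcal D$ be a rich domain of smooth single-peaked preferences. Some rule on $\mathcal D$ satisfies efficiency, the equal division guarantee, consistency, and non-obvious manipulability if and only if $\mathcal D$ is Euclidean. In that case the directional uniform rule is the only such rule, and it is not strategy-proof.*

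The proof uses six lemmas. They hold for both consumption sets and for every rich domain. The argument for the first comes from Arribillaga and Bonifacio (2023, 2024).

**Lemma 1.** *A rule satisfies the equal division guarantee and non-obvious manipulability if and only if $\varphi_i(R,\Omega)\,R_i\,e$ for each economy and each agent $i$.*

*Proof.* Under the guarantee, a report with peak $e$ has option set $\{e\}$. It is therefore an obvious manipulation whenever $e\,P_i\,\varphi_i(R,\Omega)$.

Conversely, the stated bound implies the guarantee. Then $e$ belongs to every option set, since all the other agents may have peak $e$. As $e$ is not strictly better than any truthful outcome, no manipulation is obvious. $\square$

In Lemmas 2–6, $\varphi$ satisfies the four properties.

**Lemma 2.** *If $x=\varphi(R,\Omega)$, then $g_i(x_i)\cdot(x_j-x_i)\le0$ for all $i,j\in N$. In particular, $x_i\,R_i\,x_j$, and agents with the same preference receive the same bundle.*

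*Proof.* Let $i\neq j$ and $y_s=x_i+2^{-s}(x_j-x_i)$. We show that for each integer $s\ge0$ there is a two-agent economy in which $i$ has preference $R_i$ and receives $x_i$, while her partner receives $y_s$. For $s=0$ this is *consistency*.

Given such an economy for $s$, its equal division is $y_{s+1}$. Add a third agent with peak $y_{s+1}$, and add $y_{s+1}$ to the endowment. Equal division is unchanged, so the newcomer receives $y_{s+1}$. By *consistency*, $i$ still receives $x_i$. Removing the old partner gives the economy for $s+1$.

By Lemma 1, $x_i\,R_i\,y_{s+1}$ for all $s$. Letting $s\to\infty$ gives the inequality. By (1), $x_i\,P_i\,x_j$ unless $x_i=x_j$, and the remaining claims follow. $\square$

A list $(R_1,x_1),\dots,(R_n,x_n)$ of preferences and bundles is **selected** if the following holds for all positive integers $c_1,\dots,c_n$. In every economy that consists of $c_j$ agents with preference $R_j$ for each $j$, and has endowment $\sum_jc_jx_j$, the agents with preference $R_j$ receive $x_j$.

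**Lemma 3.** *If $x=\varphi(R,\Omega)$, then each non-empty sublist of $((R_i,x_i))_{i\in N}$ is selected.*

*Proof.* Let $N'$ be a population each of whose members copies the preference of a designated member of $N$. Suppose first that $N'\cap N=\emptyset$. Enlarge $N\cup N'$ to a population made up of $|N|$ groups of a common size $k$. Group $i$ contains $i$ and her copies, and all its members have preference $R_i$. Let the endowment be $k\Omega$.

By Lemma 2, the members of group $i$ receive a common bundle $y_i$, so $\sum_iy_i=\Omega$. *Consistency* applied to $N$ gives $y=x$. Applied to $N'$, it gives the claim. If $N'$ meets $N$, use this argument twice, passing through a copy of $N$ disjoint from both. $\square$

The next lemma uses the familiar link between local no-envy and equal incomes (Varian, 1976).

**Lemma 4.** *Let $x=\varphi(R,\Omega)$, let $x_i\ne p_i$ be interior, and put $q=g_i(x_i)$.*

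*(a) There are no $j\in N$ and $d\in\mathbb R^\ell$ such that $g_j(x_j)\cdot d>0>q\cdot d$ and $x_j+\varepsilon d\in Z$ for small $\varepsilon>0$.*

*(b) If all bundles in $x$ are interior, then $x$ is an equal-budget allocation with prices $q$ and budget $q\cdot x_i$.*

*Proof.* If (a) failed, transferring $\varepsilon d$ from $i$ to $j$ would benefit both.

For (b), Lemma 2 gives $q\cdot x_j\le q\cdot x_i$ for all $j$. This settles the agents who are at their peaks. If $x_j\ne p_j$, then $g_j(x_j)$ is a positive multiple of $q$ by (a). Lemma 2 for $j$ now gives $q\cdot x_j=q\cdot x_i$, and $x_j$ is her best affordable bundle by (1). $\square$

Fix preferences $R_0,R_1,\dots,R_n$ and a bundle $y$. The $k$-th economy **anchored at $(R_0,y)$** has $k$ agents with preference $R_0$, one **guest** with each of $R_1,\dots,R_n$, and endowment $ky+\sum_{j=1}^np(R_j)$. Let $y^k$ be the common bundle of the first $k$ agents.

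**Lemma 5.** *We have $y^k\to y$. Moreover, $y^k=y$ whenever all guests receive their peaks.*

*Proof.* Equal division converges to $y$. By Lemma 1, each guest's bundle $x^k_j$ therefore stays in a fixed upper contour set, which is bounded. By feasibility, $y^k=y+\frac1k\sum_{j=1}^n(p(R_j)-x_j^k)$. $\square$

A bundle $y$ is **safe** for $R$ if every bundle $x$ with $x\,R\,y$ is interior. By continuity and boundedness of upper contour sets, the safe bundles form an open set. If $Z=\mathbb R^\ell$, all bundles are safe.

**Lemma 6.** *Let $R,R'\in\mathcal D$ have peaks $p\ne p'$.*

*(a) If $y$ is safe for $R'$ and $g_R(y)\cdot(p'-y)<0$, then the list $(R,y),(R',p')$ is selected.*

*(b) If $p$ is safe for $R'$ and $p'$ is safe for $R$, then $H(R)(p-p')$ is a positive multiple of $H(R')(p-p')$.*

*Proof.* (a) Anchor at $(R,y)$ with guest $R'$. For large $k$, the bundle $y^k$ is safe for $R'$ and $g_R(y^k)\cdot p'<g_R(y^k)\cdot y^k$. By Lemma 2, the guest finds her bundle at least as good as $y^k$, so all bundles are interior. By Lemma 4(b), she receives her best bundle in a budget set that contains $p'$. Hence she receives $p'$, and $y^k=y$. Now apply Lemma 3.

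(b) Let $d=p-p'$. If the claim fails, there is $w$ with $w\cdot H(R)d>0>w\cdot H(R')d$. By (2), for small $\varepsilon>0$,
$$g_R(p-\varepsilon w)\cdot\big(p'-(p-\varepsilon w)\big)=-\varepsilon\, w\cdot H(R)d+o(\varepsilon)<0,$$
$$g_{R'}(p'-\varepsilon w)\cdot\big(p-(p'-\varepsilon w)\big)=\varepsilon\, w\cdot H(R')d+o(\varepsilon)<0.$$
By (a), the lists $(R,p-\varepsilon w),(R',p')$ and $(R,p),(R',p'-\varepsilon w)$ are both selected. They prescribe different allocations for the same two-agent economy, a contradiction. $\square$

*Proof of Theorem 1.* Suppose first that all preferences are $H$-Euclidean. For $q\ne0$, agent $i$'s best bundle subject to $q\cdot y\le b$ is
$$p_i-t_iH^{-1}q,\qquad t_i=\frac{\max\{q\cdot p_i-b,0\}}{q\cdot H^{-1}q}.$$
These bundles add up to $\Omega$ exactly when $z=(\sum_it_i)H^{-1}q$. If $z=0$, the only equal-budget allocation thus gives everyone her peak. If $z\ne0$, we can normalize $q=Hz$, and the condition $\sum_it_i=1$ becomes $b=\lambda$.

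So $u^H(R,\Omega)$ is the unique equal-budget allocation of each economy.¹ By Remark 1 and Lemma 1, $u^H$ has the four properties. By Lemma 4(b), any rule with these properties chooses equal-budget allocations (take $q=0$ if all agents are at their peaks). Hence it equals $u^H$.

To see that $u^H$ is manipulable, choose coordinates in which $H=I$, and set all coordinates beyond the second to zero. Let $\Omega=0$, $p_1=(1,1)$, and $p_2=(-1,1)$. Agent 1 receives $(1,0)$, at squared distance $1$ from her peak. If she reports the peak $(0,2)$, then $z=(-1,3)$ and $\lambda=0$. She then receives $(\frac35,\frac15)$, at squared distance $\frac45$.

Now let $\mathcal D$ be any rich domain that admits a rule $\varphi$ with the four properties. We show in three steps that $\mathcal D$ is Euclidean.

**Step 1: The matrices $H(R)$, $R\in\mathcal D$, are proportional.** Let $R_0$ and $R_1$ have distinct peaks $m-h$ and $m+h$. Let $H_0$ and $H_1$ be the multiples of $H(R_0)$ and $H(R_1)$ for which $h\cdot H_0h=h\cdot H_1h=1$.

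Given $w\ne\pm h$, take $R\in\mathcal D$ with peak $m+w$. By Lemma 6(b), $H(R)(w+h)$ is a positive multiple of $H_0(w+h)$, and $H(R)(w-h)$ is a positive multiple of $H_1(w-h)$. Therefore $(w-h)\cdot H(R)(w+h)$ has the same sign as both
$$(w-h)\cdot H_0(w+h)=w\cdot H_0w-1\quad\text{and}\quad(w+h)\cdot H_1(w-h)=w\cdot H_1w-1.$$
The two quadratic forms have the same unit ellipsoid, so $H_0=H_1$. Two preferences with the same peak can each be compared with a third.

Invertible linear changes of coordinates preserve the model and the four properties. After one such change and a rescaling of utilities, we may assume that $H(R)=I$ for all $R\in\mathcal D$.

**Step 2: Let $R\in\mathcal D$, $x\ne p(R)$, and $q=g_R(x)/|g_R(x)|$. Then $g_R(x-sq)$ is a positive multiple of $q$ for each $s>0$.** Put $x'=x-sq$ and $q'=g_R(x')$. By (1), $x\,P\,x'$, and by (1) again, $q'\cdot q>0$. Suppose that $q'$ is not a multiple of $q$. Then there is $p'$ such that
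$$q\cdot p'=q\cdot x\qquad\text{and}\qquad q'\cdot(p'-x')<0. \tag{3}$$
Note that $p'\neq p(R)$, since $q\cdot p(R)>q\cdot x$. Take $R'\in\mathcal D$ with peak $p'$.

For $\varepsilon\in(0,1)$, anchor at $(R',p'-\varepsilon q)$ with guest $R$. Choose $k$ so that $|y^k-(p'-\varepsilon q)|\le\varepsilon^2$. Write $y_\varepsilon=y^k$, and let $x_\varepsilon$ be the guest's bundle. Then $y_\varepsilon\ne p'$, and the list $(R,x_\varepsilon),(R',y_\varepsilon)$ is selected.

As $\varepsilon\to0$, (2) gives $q_\varepsilon\equiv g_{R'}(y_\varepsilon)/\varepsilon\to q$, and so $q_\varepsilon\cdot y_\varepsilon\to q\cdot x$. By Lemma 4(b), $x_\varepsilon$ is best for $R$ subject to $q_\varepsilon\cdot y\le q_\varepsilon\cdot y_\varepsilon$. These budget sets contain bundles converging to $x$. Hence $x_\varepsilon$ stays bounded, and each of its limit points $y$ satisfies $y\,R\,x$ and $q\cdot y\le q\cdot x$. By (1), $x_\varepsilon\to x$.

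Now let
$$c_\varepsilon=\lceil s/\varepsilon\rceil\qquad\text{and}\qquad x'_\varepsilon=x_\varepsilon-c_\varepsilon(p'-y_\varepsilon).$$
Then $x'_\varepsilon\to x'$. By (3), $g_R(x'_\varepsilon)\cdot(p'-x'_\varepsilon)<0$ for small $\varepsilon$. By Lemma 6(a), the list $(R,x'_\varepsilon),(R',p')$ is also selected.

Consider an economy with one agent with preference $R$, with $c_\varepsilon$ agents with preference $R'$, and with endowment
$$x_\varepsilon+c_\varepsilon y_\varepsilon=x'_\varepsilon+c_\varepsilon p'.$$
The agents with preference $R'$ must receive both $y_\varepsilon$ and $p'$, a contradiction.

**Step 3: Concluding.** Let $R\in\mathcal D$ have peak $p$, let $|w|=1$, and let $s>0$. By (2), the unit vector $q_\varepsilon$ in the direction of $g_R(p-\varepsilon w)$ tends to $w$ as $\varepsilon\downarrow0$. By Step 2, $g_R(p-\varepsilon w-sq_\varepsilon)$ is a positive multiple of $q_\varepsilon$. In the limit, the non-zero vector $g_R(p-sw)$ is a positive multiple of $w$.

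Thus the gradient always points to the peak. Since $\ell\ge2$, spheres centered at $p$ are connected. Utility is therefore constant on each of them and strictly decreasing in the radius. Hence $R$ is $I$-Euclidean. $\square$

In the setting of Theorem 1, any three of the properties are compatible on every rich domain. Each of the following rules fails exactly one.

- Equal division fails only *efficiency*.

- Give $p_i-z$ to the agent $i$ with the largest index, and give the others their peaks. This rule is strategy-proof and fails only the *equal division guarantee*.

- Among the allocations that everyone finds at least as good as equal division, maximize the agents' welfare lexicographically, in increasing order of index. This rule is efficient and meets the bound of Lemma 1. On a Euclidean domain it differs from $u^H$, because in the two-agent example above it gives agent 1 a bundle at least as good as $(\frac35,\frac15)$. By Theorem 1, it fails *consistency* on every rich domain.

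- Give $p_i-z$ to the agent $i$ who maximizes $z\cdot p_i$, breaking ties by index, and give the others their peaks. This rule is efficient. It is consistent because the imbalance remains $z$ while that agent is present and is zero once she leaves. It meets the guarantee because $\max_iz\cdot p_i\ge z\cdot e+|z|^2/|N|$. It can treat agents with the same preference differently, so by Lemma 2 it fails *non-obvious manipulability*.

## 4 Non-negative consumption

Let $Z=\mathbb R^\ell_+$. Given a non-empty set $W\subseteq\mathbb R^\ell_{++}$, let $\mathcal D_W$ consist of the **weighted Euclidean** preferences represented by $-\frac12\sum_mw_m(x_m-p_m)^2$, for all $w\in W$ and all $p\in Z$. For $\ell=1$ the uniform rule has the four properties.

**Theorem 2.** *Let $Z=\mathbb R^\ell_+$ with $\ell\ge2$. Some rule on $\mathcal D_W$ satisfies efficiency, the equal division guarantee, consistency, and non-obvious manipulability if and only if $\ell=2$ and all vectors in $W$ are proportional.*

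*Proof.* There are three steps.

**Step 1: The weight vectors must be proportional.** Suppose that a rule with the four properties exists. Let $R$ have weights $w$ and peak $(M+1,\dots,M+1)$, and let $R'$ have weights $w'$ and peak $(M,\dots,M)$. For large $M$, each peak is safe for the other preference. By Lemma 6(b), $w$ and $w'$ are proportional.

After changing units, we may assume from now on that all weights equal one. Call $L_i=p_i-x_i$ agent $i$'s **loss**, and note that $g_i(x_i)=L_i$.

**Step 2: For $\ell=2$ there is a rule.** We first show that an economy with $\Omega\gg0$ has exactly one equal-budget allocation.

For existence we use the device of Bergstrom (1976). For $|q|\le1$, give each agent the budget $q\cdot e+1-|q|$. Since $e\gg0$, some bundle satisfies the budget constraint strictly, so the excess demand $\zeta(q)$ is continuous. By Brouwer's theorem, some $q$ is the projection of $q+\zeta(q)$ on the unit ball. If $\zeta(q)\ne0$, then $|q|=1$ and $q\cdot\zeta(q)>0$, contrary to the budget constraints. So $\zeta(q)=0$.

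For uniqueness, the Kuhn–Tucker conditions at an equal-budget allocation read
$$L_{im}=\min\{p_{im},t_iq_m\},\qquad t_i\ge0,\qquad q\cdot x_i=b\ \text{ if }t_i>0. \tag{4}$$
Thus each $L_{im}$ is zero or has the sign of $q_m$. Also, $\sum_iL_i=z$. If $z=0$, all losses vanish. Two cases remain.

**1. One coordinate of $z$ is zero.** Say $z_2=0\ne z_1$. Then $x_{i2}=p_{i2}$ for all $i$. Since some $t_i$ is positive, (4) gives $q_2\ge0$. It also gives $q_2x_{i2}=0$ whenever $t_i>0$. Hence $q_1x_{i1}\le b$ for all $i$, with equality if $t_i>0$. So $x_{i1}$ is the point of $\{s\ge0:q_1s\le b\}$ nearest to $p_{i1}$. Commodity 1 is therefore divided by the uniform rule, and $x$ is determined.

**2. Neither coordinate of $z$ is zero.** Let $x$ and $x'$ be equal-budget allocations with budget sets $K$ and $K'$, and use primes for all objects associated with $x'$. If $K\subseteq K'$, everyone finds $x'$ at least as good as $x$. Efficiency of $x$ and uniqueness of best bundles then give $x=x'$. So assume that neither set contains the other.

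Both price vectors have the signs of $z$. Reverse each axis $m$ with $z_m<0$, so that all prices become positive. Then $0\le L_{im}\le t_iq_m$. The second inequality can be strict only if axis $m$ was not reversed and $x_{im}=0$. The same holds for $x'$.

Normalize $q=(r,1)$ and $q'=(r',1)$. The budget sets are not nested, so we may assume $r>r'$. Choose $\rho\in(r',r)$ and let $v=(1,-\rho)$.

**Claim: $v\cdot L_i\ge v\cdot L_i'$ for each $i$, with equality only if $L_i=L_i'$.**

Suppose that $L_{i1}<t_ir$. Then the first coordinate is non-negative on $Z$ and $x_{i1}=0$, so $L_{i1}\ge L'_{i1}$. If $L_{i2}>L'_{i2}$, then $b=x_{i2}<x'_{i2}\le b'$. As $q'\cdot y\le q\cdot y$ on $Z$, this would give $K\subseteq K'$. So $L_{i2}\le L'_{i2}$, and the Claim holds for $i$.

Suppose that $L'_{i2}<t'_i$. Then the second coordinate is non-negative on $Z$ and $x'_{i2}=0$, so $L_{i2}\le L'_{i2}$. If $L_{i1}<L'_{i1}$, then $b'/r'=x'_{i1}<x_{i1}\le b/r$. As $q\cdot y/r\le q'\cdot y/r'$ on $Z$, this would give $K'\subseteq K$. So the Claim again holds for $i$.

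Otherwise, $L_{i1}=t_ir$ and $L'_{i2}=t'_i$. Then
$$v\cdot L_i\ge t_i(r-\rho)\ge0\ge t_i'(r'-\rho)\ge v\cdot L'_i,$$
and equality requires $t_i=t_i'=0$. This proves the Claim.

Since $\sum_iL_i=\sum_iL_i'$, the Claim yields $x=x'$.

Let $\varphi$ choose the unique equal-budget allocation when $\Omega\gg0$. When $\Omega$ has a zero coordinate, let it divide the other commodity by the uniform rule. By Remark 1 and the properties of the uniform rule, $\varphi$ is efficient and meets the bound of Lemma 1.

*Consistency* follows from uniqueness if the reduced endowment is strictly positive. It follows from consistency of the uniform rule if the original endowment has a zero coordinate. In the remaining case, the bundles of the agents who stay lie on one axis. Each is its owner's best bundle in the intersection of $K$ with that axis, which has the form $[0,\lambda]$ or $[\lambda,\infty)$. These bundles therefore form the uniform allocation of the reduced economy.

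**Step 3: For $\ell\ge3$ there is no rule.** Suppose that $\varphi$ has the four properties. Restrict it to economies whose peaks and endowment vanish beyond the third coordinate. By Lemma 1 the restriction keeps the four properties, so we may assume $\ell=3$.

We first describe the losses. Suppose that some agent has an interior bundle and loss $q\gg0$. Then, for each agent $j$, there is $t\ge0$ such that
$$L_{jm}=\min\{p_{jm},tq_m\}\qquad(m=1,2,3). \tag{5}$$
To see this, let $\mathbf 1_m$ be the $m$-th unit vector. If $L_{jm}<0$, then $d=-\mathbf 1_m$ violates Lemma 4(a). So $L_j\ge0$. Let $t=\max_mL_{jm}/q_m$, attained at $m'$. If $x_{jm}>0$ and $L_{jm}<tq_m$, then $d=\mathbf 1_{m'}/q_{m'}-(1+\varepsilon)\mathbf 1_m/q_m$ violates Lemma 4(a) for small $\varepsilon>0$. This proves (5).

Let $R_A,R_B,R_C,R_0$ have peaks
$$p_A=(20,20,0),\quad p_B=(20,0,20),\quad p_C=(33,1,1),\quad p_0=(36,3,3).$$

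Anchor at $(R_0,(35,2,2))$ with guests $R_A,R_B,R_C$. Then $q^k\equiv p_0-y^k\to(1,1,1)$, so (5) applies for large $k$. For such $k$ we have $L_C\ge0$ and $y^k\gg p_C\ge x_C$. Lemma 2 requires $L_C\cdot(y^k-x_C)\le0$, so $x_C=p_C$.

Lemma 2 also requires $q^k\cdot x_A\le q^k\cdot y^k$. The right side tends to $39$, whereas $q^k\cdot p_A\to40$. So $L_A\ne0$ for large $k$, and likewise $L_B\ne0$. By (5),
$$L_A=a(1,\theta,0)\qquad\text{and}\qquad L_B=a'(1,0,\theta'),$$
where $a,a'>0$, $\theta$ lies between $1$ and $q_2^k/q_1^k$, and $\theta'$ lies between $1$ and $q^k_3/q^k_1$.

Fix a large $k$ for which $\theta,\theta'<6/5$. Choose positive integers $\alpha,\beta$ with $\alpha a/(\beta a')$ so close to $1$ that $\delta\equiv\alpha L_A+\beta L_B\gg0$ satisfies
$$3\delta_1>5\max\{\delta_2,\delta_3\}. \tag{6}$$
Choose a positive integer $\gamma$ such that $y\equiv p_C-\delta/\gamma\gg(32,0,0)$. Consider an economy with $\alpha$, $\beta$, and $\gamma$ agents with preferences $R_A$, $R_B$, and $R_C$, respectively, and with endowment
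$$\alpha x_A+\beta x_B+\gamma p_C=\alpha p_A+\beta p_B+\gamma y. \tag{7}$$
By Lemma 3, its agents with preference $R_A$ receive $x_A\ne p_A$.

Now anchor at $(R_C,y)$ with guests $R_A,R_B$, and let $y^k$ refer to this new sequence. For large $k$ we have $y^k\gg(32,0,0)$. By (6), the vector $q=p_C-y^k$ also satisfies $q\gg0$ and $3q_1>5\max\{q_2,q_3\}$. Suppose that the guest with preference $R_A$ has a loss $L\ne0$. By (5), $L=(L_1,L_2,0)$ with $L_1,L_2\in(0,20]$, so
$$L\cdot\big(y^k-(p_A-L)\big)>12L_1-L_2(20-L_2).$$
If $L_1=20$, the right side is at least $140$. If $L_1<20$, then $L_1=tq_1>\frac53tq_2\ge\frac53L_2$, and the right side is again positive. Either case contradicts Lemma 2.

So this guest receives $p_A$. By symmetry the other guest receives $p_B$, and hence $y^k=y$. By Lemma 3, the list $(R_A,p_A),(R_B,p_B),(R_C,y)$ is selected. Thus, in the economy with endowment (7), the agents with preference $R_A$ receive $p_A$, a contradiction. $\square$

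**Remark 2.** Lemma 1 uses neither smoothness nor convexity. A rule with the four properties on any set of preferences with unique peaks that contains $\mathcal D_W$ therefore keeps them when restricted to $\mathcal D_W$. In particular, for $\ell\ge2$ and non-negative consumption, there is no such rule on the domain of continuous, strictly convex, separable preferences with a peak.

**Remark 3.** For $\ell=2$, Theorem 2 asserts existence only. By Lemma 4(b), any other rule with the four properties agrees with the rule of Step 2 whenever it gives all agents interior bundles. We have not determined whether the two can differ on the boundary.

---

¹ Prices do not depend on who is rationed because the income expansion paths are parallel lines, as in Gorman (1953).
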